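\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\renewcommand{\hat}{\widehat}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\nd}{\mathrm{nd}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bS}{\mathbb S}
\newcommand{\bT}{\mathbb T}
\newcommand{\bN}{\mathbb N}
\newcommand{\bV}{\mathbb V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\hV}{\hat{\mathcal V}}
\newcommand{\hP}{\hat{\mathcal P}}
\newcommand{\hL}{\hat{\mathcal L}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

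\begin{document}

\begin{center}
{\bf\Large A Short Proof of Consistency for Functional Causal Discovery via Conditional Covariance Ordering}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the procedure of \citet{LiTan2026}, which recovers a directed acyclic graph (DAG) of random functions by ordering the nodes through conditional covariance operators and then selecting edges with a group SCAD penalty. We give a short, self-contained proof of its consistency that covers identifiability, order determination, coefficient estimation and edge selection. The proof treats all the estimated covariances as blocks of one operator. The error of the ordering step is then given by an exact identity, obtained by completing a square, and the selection step reduces to one gradient bound applied twice. No assumption is added, and the rates improve. In particular, order determination needs no eigenvalue gap, and the conditional covariance estimator can attain the rate $n^{-1/2}$.
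\end{abstract}

\noindent\textbf{Keywords:} directed acyclic graph; functional regression; oracle estimator; Schur complement.

\section{Introduction}

Brain signals, gene expression profiles and clinical markers are often recorded as curves, and one would like to learn which of these curves drive the others. A common strategy is to order the variables first and then regress each variable on its predecessors. For functional data, both steps rely on truncated or regularized estimators of infinite-dimensional operators, which makes their analysis technical.

For scalar variables, identifiability under equal error variances was shown by \citet{Peters2014}, and greedy ordering by conditional variances was developed by \citet{Chen2019}, \citet{Park2020} and \citet{Gao2020}. For random functions, \citet{Lee2022} combined order determination with sparse non-linear regression, and \citet{Lee2024} derived uniform rates for conditional covariance operators. Group SCAD selection in functional linear models was studied by \citet{Lian2013} and \citet{Cai2022}. Most recently, \citet{LiTan2026} ordered functional nodes by the norms of their conditional covariance operators and selected edges in a mixed linear and non-linear model. Their main result is that this procedure recovers the DAG with probability tending to one. It consists of their Theorems 1 to 3 and Corollary 1, and we prove all four statements under the same numbering.

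Our first contribution is a direct analysis of order determination. Completing a square at the true regression operator expresses the error of the conditional covariance estimator through a single perturbation $\Delta$, the error of the truncated joint covariance operator. With ridge parameter $\epsilon$, the resulting bound is of order $\epsilon+\|\Delta\|_{\HS}^2/\epsilon$. We need no intermediate population operator, no difference of inverses, and no comparison of empirical with population eigenfunctions.

Our second contribution is a direct analysis of edge selection. We check that least squares on the true parents is a local minimizer of the penalized criterion, even when all non-descendants are offered as predictors. This settles estimation and selection together, for every valid ordering at once.

The ingredients have known sources. The graph argument for Theorem~\ref{th1} is the usual one for greedy ordering \citep{Chen2019,Park2020}, and we claim no novelty for it. Completing the square is classical; see \citet{Fukumizu2009} for the least-squares view of conditional covariance operators. Our treatment of principal components follows the risk minimization approach of \citet{Reiss2020}, and the idea of verifying that the oracle estimator is a local SCAD minimizer is taken from \citet{Kim2008}. What we add is the reduction of the whole theory to these elementary steps, together with the sharper rates. We use no result of \citet{LiTan2026}. The supplement that contains their proofs was not available to us, so our comparisons are with their statements.

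Section~\ref{sc2} treats identifiability, and Section~\ref{sc3} sets out the regression model and the estimators. Section~\ref{sc4} states the asymptotic results, and Section~\ref{sc5} concludes. Complete proofs are in the Supplementary Material appended to this article.

\section{Additive Noise Model and Order Identifiability}\label{sc2}

\subsection{Model and Notations}

Let $\mathbb G=(\bV,\mathbb E)$ be the true DAG on $\bV=\{1,\dots,p\}$, and let $\Pi(\mathbb G)$ be its set of topological orderings. We write $\pa(i)$ and $\de(i)$ for the parents and descendants of $i$, and $\nd(i)=\bV\setminus(\{i\}\cup\de(i))$. A set of nodes is \emph{ancestral} if it contains the parents of each of its members.

Node $i$ carries a random element $X_i$ of $\cH=L^2([0,1])$ with mean $\mu_i$ and $E\|X_i\|^4<\infty$. The additive noise model is $X_i=\sum_{j\in\pa(i)}h_{j,i}(X_j)+\varepsilon_i$, with measurable maps $h_{j,i}$ and independent centered errors. With $(x\otimes y)f=\langle x,f\rangle y$, the conditional covariance operator for $i\notin\bS$ is
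\[
\Gamma_{i\mid\bS}=E\big[\{X_i-E(X_i\mid \mathbf X_\bS)\}\otimes\{X_i-E(X_i\mid \mathbf X_\bS)\}\big].
\]
We denote the operator and Hilbert--Schmidt norms by $\|\cdot\|_\op$ and $\|\cdot\|_\HS$.

\subsection{Identifiability via Greedy Minimization}

Consider any ordering built by the rule
\begin{equation}\label{greedy}
\pi_r\in\operatorname*{argmin}_{j\notin\bS_r}\|\Gamma_{j\mid\bS_r}\|_\HS,\qquad \bS_r=\{\pi_1,\dots,\pi_{r-1}\},\quad r=1,\dots,p.
\end{equation}

\begin{theo}\label{th1}
Suppose that
\begin{equation}\label{cond}
\|\Gamma_{j\mid\bS}\|_\HS<\|\Gamma_{k\mid\bS}\|_\HS\quad\text{whenever $\bS$ is ancestral, $j\notin\bS$, $\pa(j)\subseteq\bS$ and $k\in\de(j)$.}
\end{equation}
Then every ordering satisfying \eqref{greedy} belongs to $\Pi(\mathbb G)$.
\end{theo}

The proof, in Section~\ref{A}, applies to arbitrary real scores in place of $\|\Gamma_{j\mid\bS}\|_\HS$. We shall use it again for the estimated scores.

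\section{Mixed Regression Model on a Single Hilbert Space}\label{sc3}

\subsection{Model and Normal Equations}

Let $\kappa$ be a measurable positive definite kernel on $\cH$ with separable reproducing kernel Hilbert space $\mathscr H$, such as a smooth nested kernel of \citet{Lee2022}. We stack all the features into one random element,
\[
\mathbf Z=\big(X_j,\kappa(\cdot,X_j)\big)_{j\in\bV}\in\mathcal K=\bigoplus_{j\in\bV}(\cH\oplus\mathscr H),\qquad \xi=\mathbf Z-E\mathbf Z,\qquad \cV=E(\xi\otimes\xi).
\]
Let $I_\bS$ be the projection of $\mathcal K$ onto the coordinates of the nodes in $\bS$. Let $U_i:\cH\to\mathcal K$ be the inclusion into the coordinate of $X_i$, so that $U_i^*\xi=X_i-\mu_i$. A \emph{coefficient} is a Hilbert--Schmidt operator $C:\cH\to\mathcal K$, and its blocks are $C_j=I_{\{j\}}C$. In this notation the mixed model of \citet{LiTan2026}, which we assume from now on, reads
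\begin{equation}\label{model}
X_i-\mu_i=(C^0_i)^*\xi+\varepsilon_i,\qquad i\in\bV.
\end{equation}
The block $C^0_{j,i}=(A_{i,j},B_{i,j})^\top$ of the coefficient $C^0_i$ holds the linear and non-linear effects of $X_j$, and it vanishes for $j\notin\pa(i)$.

\begin{ass}\label{a1}
The kernel satisfies $|\kappa|\le1$.
\end{ass}

\begin{ass}\label{a2}
For all $\bS\subset\bV$ and $i\notin\bS$, there is a coefficient $R_{i,\bS}=I_\bS R_{i,\bS}$ with $E(X_i\mid\mathbf X_\bS)=\mu_i+R_{i,\bS}^*\xi$.
\end{ass}

For $D=U_i-R_{i,\bS}$, the element $D^*\xi$ is the residual $X_i-E(X_i\mid\mathbf X_\bS)$, which is uncorrelated with $I_\bS\xi$. Hence
\begin{equation}\label{normal1}
D^*\cV D=\Gamma_{i\mid\bS},\qquad I_\bS\cV D=0.
\end{equation}
Likewise, $(U_i-C^0_i)^*\xi=\varepsilon_i$ is independent of $\mathbf X_{\nd(i)}$, which is a function of the other errors. Hence
\begin{equation}\label{normal2}
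I_{\nd(i)}\cV(U_i-C^0_i)=0.
\end{equation}

\begin{rem}
Assumption 1 of \citet{LiTan2026} also contains a range condition and the injectivity of $\cV_\bS=I_\bS\cV I_\bS$ on the range of $I_\bS$. Our proofs need neither. Under injectivity, \eqref{normal2} shows that their regression target $\cV_\bS^\dagger I_\bS\cV U_i$ equals $C^0_i$ whenever $\pa(i)\subseteq\bS\subseteq\nd(i)$.
\end{rem}

\subsection{Estimation}

Let $\hV$ be the centered sample covariance operator, with divisor $n$, of $n$ independent copies of $\mathbf Z$. The $2p$ diagonal blocks of $\cV$ are the covariance operators of the $X_j$ and the $\kappa(\cdot,X_j)$. Denote their eigenvalues by $a_{j1}\ge a_{j2}\ge\cdots$ and $b_{j1}\ge b_{j2}\ge\cdots$, respectively. Let $\cP$ be the block-diagonal projection onto $d$ leading eigenfunctions of each diagonal block, and let $P_i$ be its block for $X_i$. Define $\hP$ and $\hat P_i$ from $\hV$ in the same way. Both $\cP$ and $\hP$ commute with every $I_\bS$, and $\hP U_i=U_i\hat P_i$.

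The truncated covariance estimators of \citet{LiTan2026} are exactly the blocks of $\hV^d=\hP\hV\hP$. For $\epsilon>0$, their conditional covariance estimator is
\begin{equation}\label{est}
\hat\Gamma_{i\mid\bS}=U_i^*\hV^dU_i-W^*M^{-1}W,\qquad W=I_\bS\hV^dU_i,\quad M=I_\bS\hV^dI_\bS+\epsilon I.
\end{equation}
The ordering $\hat\pi$ is obtained by using $\hat\Gamma_{j\mid\bS}$ in \eqref{greedy}. Let $\hat\bS(i)$ be the set of predecessors of $i$ in $\hat\pi$.

For edge selection, put $\cC_{i,\bS}=\{C:C=I_\bS\hP C\hat P_i\}$, a finite-dimensional space, and
\[
\hL_{i,0}(C)=\langle\hV^dC,C\rangle_\HS-2\langle\hV^dU_i,C\rangle_\HS,\qquad
\hL_i(C)=\hL_{i,0}(C)+\sum_{j\in\bV}J_\lambda(\|C_j\|_\HS).
\]
Here $J_\lambda$ is the SCAD penalty of \citet{Fan2001} with parameter $a>2$. It is continuous and non-decreasing, and
\begin{equation}\label{scad}
J_\lambda(\theta)=\lambda\theta\ \text{ for }0\le\theta\le\lambda,\qquad J_\lambda(\theta)=J_\lambda(a\lambda)\ \text{ for }\theta\ge a\lambda.
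\end{equation}
Given local minimizers $\hat C_i$ of $\hL_i$ over $\cC_{i,\hat\bS(i)}$, with blocks $\hat C_{j,i}$, the estimated edge set is $\hat{\mathbb E}=\{(j,i):\hat C_{j,i}\ne0\}$.

\section{Asymptotic Theory}\label{sc4}

As in \citet{LiTan2026}, the distribution and $p$ are fixed, while $d$, $\epsilon$ and $\lambda$ are deterministic and depend on $n$. Powers of $p$ are therefore constants, and we display them only to ease comparison.

\begin{ass}\label{a3}
For some $\tau_F>0$, every inequality in \eqref{cond} remains true when $\tau_F$ is added to its left side.
\end{ass}

\begin{ass}\label{a4}
For some $\beta>0$, $\max_j\sum_{k>d}(a_{jk}+b_{jk})=O(d^{-2\beta})$.
\end{ass}

\begin{theo}\label{th2}
Under Assumptions~\ref{a1} to~\ref{a4},
\[
\max_{\bS\subsetneq\bV}\,\max_{i\notin\bS}\|\hat\Gamma_{i\mid\bS}-\Gamma_{i\mid\bS}\|_\HS=O_p(\cR_{n,1}),\qquad
\cR_{n,1}=\epsilon+\frac{p^2(n^{-1}+d^{-2\beta})}{\epsilon}.
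\]
If $\cR_{n,1}\to0$, then the event $B_n=\{\hat\pi\in\Pi(\mathbb G)\}$ has probability tending to one.
\end{theo}

The proof is in Section~\ref{B}. Taking $\epsilon=n^{-1/2}$ and $d\ge n^{1/(2\beta)}$ gives the rate $n^{-1/2}$. The numerical default $\epsilon=n^{-2/5}$, which lies outside the rate conditions of \citet{LiTan2026}, gives a consistent ordering as soon as $d/n^{1/(5\beta)}\to\infty$.

\begin{ass}\label{a5}
The gap $\gamma_d=\min_j\min(a_{jd}-a_{j,d+1},\,b_{jd}-b_{j,d+1})$ is positive. For some $c_d>0$, the operator $\cP(\cV-c_dI)\cP$ is positive semidefinite. For some $s>0$,
\[
\max_{(j,i)\in\mathbb E}\big\{\|(I-\cP)C^0_{j,i}\|_\HS+\|C^0_{j,i}(I-P_i)\|_\HS\big\}=O(d^{-s}).
\]
\end{ass}

Both $\gamma_d$ and $c_d$ are at most $a_{11}\le\|\cV\|_\op$, so they are bounded.

\begin{theo}\label{th3}
Let Assumptions~\ref{a1} to~\ref{a5} hold, and set
\[
\cR_{n,2}=\frac{p^{5/2}}{\sqrt n\,\gamma_dc_d}+\frac{p^{3/2}d^{-s}}{c_d}.
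\]
Suppose that $\cR_{n,1}\to0$, $\lambda\to0$, $p\,\cR_{n,2}=o(\lambda)$ and $\lambda^{-1}\min_{(j,i)\in\mathbb E}\|C^0_{j,i}\|_\HS\to\infty$. Then, for each $i\in\bV$, there is a local minimizer $\hat C_i$ of $\hL_i$ over $\cC_{i,\hat\bS(i)}$ with the following properties.
\begin{enumerate}
\item (Estimation) $\mathbf 1\{B_n\}\,\|\hat C_i-C^0_i\|_\HS=O_p(\cR_{n,2})$.
\item (Selection) With probability tending to one, $B_n$ occurs, $\hat C_{j,i}=0$ for all $j\notin\pa(i)$, and $\|\hat C_{j,i}\|_\HS\ge\|C^0_{j,i}\|_\HS/2>0$ for all $j\in\pa(i)$.
\end{enumerate}
\end{theo}

\begin{cor}\label{cor1}
Under the conditions of Theorem~\ref{th3}, these local minimizers satisfy $P(\hat{\mathbb E}\ne\mathbb E)\to0$.
\end{cor}

Both results are proved in Section~\ref{C}.

\begin{rem}
These statements contain those of \citet{LiTan2026}. Those authors require the smallest spacing $\nu_d$ among the $d+1$ leading eigenvalues of the diagonal blocks to be positive, so that $0<\nu_d\le\gamma_d\le a_{11}$. With this requirement, each of their assumptions implies ours of the same number. In place of $\cR_{n,1}$ and $\cR_{n,2}$, their hypotheses and conclusions have
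\[
\mathcal E_{n,1}=\frac{dp^2}{\sqrt n\,\nu_d\epsilon}+\frac{pd^{-\beta}}{\epsilon}+\epsilon,\qquad
\mathcal E_{n,2}=\frac{dp^{5/2}}{\sqrt n\,\nu_dc_d}+\frac{p^{3/2}d^{-s}}{c_d}.
\]
Term by term, $\cR_{n,1}=O(\mathcal E_{n,1})$ and $\cR_{n,2}\le\mathcal E_{n,2}$.
\end{rem}

\section{Discussion}\label{sc5}

The two stages rest on the normal equations \eqref{normal1} and \eqref{normal2}. Each says that a population gradient vanishes, so the empirical gradient is small. In the ordering step this gradient enters the error quadratically. In the selection step it is dominated by the slope of the penalty at zero.

The scope is that of the original theory. The curves are fully observed, $p$ is fixed, and Theorem~\ref{th3} does not assert that a particular algorithm finds the good local minimizer. Since the bound \eqref{det} below is deterministic and allows any positive semidefinite estimator of $\cV$, it may be a convenient starting point for discretely observed curves.

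\section*{Disclosure Statement}
This article was prepared by an AI system, Claude.

\appendix
\section*{Supplementary Material}

Below, norms and inner products of operators are Hilbert--Schmidt unless marked otherwise. We write
\[
\eta=\|\hV-\cV\|,\qquad \Delta=\hV^d-\cV,\qquad \delta=\|\Delta\|.
\]
The one outside result we use is the maximum principle of \citet{KyFan1949}: if $A$ is positive semidefinite and trace-class, then $\tr(PA)$ is maximized, among orthogonal projections $P$ of rank $d$, by a projection onto $d$ leading eigenvectors of $A$.

\section{Proof of Theorem~\ref{th1}}\label{A}

Suppose the ordering is not topological. Let $k=\pi_r$ be the first selected node that has a parent outside $\bS_r$. By this choice, $\bS_r$ is ancestral. Starting from $k$, keep stepping to a parent outside $\bS_r$. As the graph is finite and acyclic, the walk stops at some $j\notin\bS_r$ with $\pa(j)\subseteq\bS_r$ and $k\in\de(j)$. By \eqref{cond}, $j$ has a smaller score than $k$ at step $r$, which contradicts \eqref{greedy}.\qed

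\section{Proof of Theorem~\ref{th2}}\label{B}

\begin{lem}\label{l1}
Under Assumptions~\ref{a1} and~\ref{a4}, we have $\|\cV\|_\op=O(p)$, $\|\hV\|_\op=O_p(p)$, $\eta=O_p(pn^{-1/2})$ and $\delta=O_p(pn^{-1/2}+pd^{-\beta})$.
\end{lem}

\begin{proof}
We have $E\|\xi\|^4=O(p^2)$, so $\|\cV\|_\op\le E\|\xi\|^2=O(p)$. With $E_n$ denoting the sample mean, $\hV=E_n(\xi\otimes\xi)-E_n\xi\otimes E_n\xi$. The formula for the variance of a mean gives $E\eta\le(E\|\xi\|^4/n)^{1/2}+E\|\xi\|^2/n$. This bounds $\eta$, and hence $\|\hV\|_\op$.

Next, $\hV-\hV^d=(I-\hP)\hV+\hP\hV(I-\hP)$, so
\[
\|\hV-\hV^d\|^2\le4\|\hV(I-\hP)\|^2\le4\|\hV\|_\op\,\tr\{(I-\hP)\hV\}\le4\|\hV\|_\op\,\tr\{(I-\cP)\hV\}.
\]
The last step is the maximum principle on each diagonal block. Since $E\hV=(1-1/n)\cV$, the last trace has mean at most $\sum_j\sum_{k>d}(a_{jk}+b_{jk})=O(pd^{-2\beta})$. Markov's inequality and $\delta\le\eta+\|\hV-\hV^d\|$ finish the proof.
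\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Fix $i\notin\bS$, and write $R=R_{i,\bS}$ and $D=U_i-R$. With $W$ and $M$ as in \eqref{est}, the second equation of \eqref{normal1} gives
\[
F:=W-MR=I_\bS\hV^dD-\epsilon R=I_\bS\Delta D-\epsilon R.
\]
Expanding $F^*M^{-1}F=W^*M^{-1}W-W^*R-R^*W+R^*MR$ and substituting in \eqref{est}, we find $\hat\Gamma_{i\mid\bS}=D^*\hV^dD+\epsilon R^*R-F^*M^{-1}F$. By the first equation of \eqref{normal1},
\begin{equation}\label{identity}
\hat\Gamma_{i\mid\bS}-\Gamma_{i\mid\bS}=D^*\Delta D+\epsilon R^*R-F^*M^{-1}F.
\end{equation}
Put $K=1+\|R\|$. Then $\|D\|_\op\le K$, $\|F\|\le K(\delta+\epsilon)$ and $\|M^{-1}\|_\op\le1/\epsilon$, so
\begin{equation}\label{det}
\|\hat\Gamma_{i\mid\bS}-\Gamma_{i\mid\bS}\|\le K^2\Big\{\delta+\epsilon+\frac{(\delta+\epsilon)^2}{\epsilon}\Big\}\le4K^2\Big(\epsilon+\frac{\delta^2}{\epsilon}\Big).
\end{equation}
There are finitely many pairs $(i,\bS)$, so Lemma~\ref{l1} yields the rate. When all these errors are at most $\tau_F/2$, Assumption~\ref{a3} shows that the estimated scores satisfy \eqref{cond}. Section~\ref{A} then gives $\hat\pi\in\Pi(\mathbb G)$.
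\end{proof}

\section{Proofs of Theorem~\ref{th3} and Corollary~\ref{cor1}}\label{C}

The next lemma is a form of the inequality of \citet{Davis1970}. We include its proof, which follows \citet[Section 2]{Reiss2020}; see also \citet{Vu2013}.

\begin{lem}\label{l2}
If $\gamma_d>0$, then $\rho:=\|\hP-\cP\|_\op\le2\eta/\gamma_d$.
\end{lem}

\begin{proof}
Let $\Gamma,\hat\Gamma,P,\hat P$ be corresponding diagonal blocks of $\cV,\hV,\cP,\hP$, and put $Q=P-\hat P$. Let $(f_k)$ be an orthonormal eigenbasis of $\Gamma$ with eigenvalues $\alpha_k$, where $f_1,\dots,f_d$ are the leading ones, and let $m$ be the midpoint of the $d$-th gap. Then $\langle f_k,Qf_k\rangle$ equals $\|Qf_k\|^2$ for $k\le d$ and $-\|Qf_k\|^2$ for $k>d$. Also $\tr\,Q=0$, and $\tr(\hat\Gamma Q)\le0$ by the maximum principle. Hence
\[
\frac{\gamma_d}{2}\|Q\|^2\le\sum_k|\alpha_k-m|\,\|Qf_k\|^2=\tr(\Gamma Q)\le\tr\{(\Gamma-\hat\Gamma)Q\}\le\eta\|Q\|.\qedhere
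\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Fix $i$. Write $\bT=\pa(i)$, $\bN=\nd(i)$, $C^0=C^0_i$ and $\cC_\bS=\cC_{i,\bS}$. Since $\hP U_i=U_i\hat P_i$, we may replace $\hV^d$ by $\hV$ in $\hL_{i,0}$ on $\cC_\bN$. Thus, for $C,H\in\cC_\bN$,
\begin{equation}\label{expand}
\hL_{i,0}(C+H)-\hL_{i,0}(C)=\langle\hV H,H\rangle-2\langle G(C),H\rangle,\qquad G(C)=I_\bN\hV(U_i-C).
\end{equation}
By \eqref{normal2}, $G(C)=I_\bN(\hV-\cV)(U_i-C^0)+I_\bN\hV(C^0-C)$, and therefore
\begin{equation}\label{grad}
\|G(C)\|\le\eta(1+\|C^0\|)+\|\hV\|_\op\|C-C^0\|,
\end{equation}
where $\|C^0\|=O(p^{1/2})$. Let $\tilde C$ be the least-squares fit on the true parents, that is, the minimizer of $\hL_{i,0}$ over $\cC_\bT$ of smallest norm.

\medskip\noindent\emph{Step 1: curvature.}
The operator $\hP(\hV-c_dI)\hP$ differs from the positive semidefinite operator $\cP(\cV-c_dI)\cP$, in operator norm, by at most $\eta+2\rho\|\cV\|_\op$. By Lemmas~\ref{l1} and~\ref{l2}, this is $O_p\{p^2/(\sqrt n\gamma_d)\}$, which is $o_p(c_d)$ because $\cR_{n,2}\to0$. So, with probability tending to one,
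\begin{equation}\label{curv}
\langle\hV H,H\rangle\ge c_d\|H\|^2/2\quad\text{for all }H\in\cC_\bN.
\end{equation}

\noindent\emph{Step 2: error of $\tilde C$.}
Put $\bar C=\hP C^0\hat P_i\in\cC_\bT$. By Assumption~\ref{a5} and the two lemmas,
\[
\|\bar C-C^0\|\le\|(I-\cP)C^0\|+\|C^0(I-P_i)\|+2\rho\|C^0\|=O_p(c_d\cR_{n,2}/p).
\]
Then \eqref{grad} gives $\|G(\bar C)\|=O_p(c_d\cR_{n,2})$. Since $\hL_{i,0}(\tilde C)\le\hL_{i,0}(\bar C)$, \eqref{expand} and \eqref{curv} give $\|\tilde C-\bar C\|\le4\|G(\bar C)\|/c_d$. We conclude, using \eqref{grad} once more, that
\begin{equation}\label{rates}
\|\tilde C-C^0\|=O_p(\cR_{n,2}),\qquad \|G(\tilde C)\|=O_p(p\,\cR_{n,2}).
\end{equation}

\noindent\emph{Step 3: $\tilde C$ is a local minimizer.}
Both quantities in \eqref{rates} are $o_p(\lambda)$. Let $\Omega_n$ be the event that $B_n$ occurs, \eqref{curv} holds, and
\[
\|\tilde C-C^0\|\le\lambda,\qquad 2\|G(\tilde C)\|\le\lambda,\qquad \|C^0_j\|\ge2a\lambda\ \text{ for all }j\in\bT.
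\]
By Theorem~\ref{th2} and the conditions on $\lambda$, $P(\Omega_n)\to1$. On $\Omega_n$, take any $H\in\cC_\bN$ with $\|H\|\le\lambda$. For $j\in\bT$, both $\|\tilde C_j\|$ and $\|\tilde C_j+H_j\|$ exceed $a\lambda$, so by \eqref{scad} the penalty on block $j$ does not change. For $j\notin\bT$, we have $\tilde C_j=0$, and the penalty rises by $\lambda\|H_j\|$. Moreover $\langle G(\tilde C),I_\bT H\rangle=0$, because $\tilde C$ minimizes $\hL_{i,0}$ over $\cC_\bT$. Hence \eqref{expand} yields
\[
\hL_i(\tilde C+H)-\hL_i(\tilde C)\ge\frac{c_d}{2}\|H\|^2+\big\{\lambda-2\|G(\tilde C)\|\big\}\sum_{j\notin\bT}\|H_j\|\ge\frac{c_d}{2}\|H\|^2.
\]
Thus $\tilde C$ is a strict local minimizer over $\cC_\bN$. On $B_n$ we have $\cC_\bT\subseteq\cC_{\hat\bS(i)}\subseteq\cC_\bN$, so it is also one over $\cC_{\hat\bS(i)}$.

Set $\hat C_i=\tilde C$ on $\Omega_n$. The choice of local minimizer outside $\Omega_n$ affects neither claim.\footnote{A global minimizer always exists. Choose a set of blocks, restrict them to norm at most $a\lambda$, and charge each other block the maximal penalty $J_\lambda(a\lambda)$. Fitting the other blocks by least squares leaves a continuous function on a compact set, which attains its minimum. The best of these finitely many choices minimizes $\hL_i$.} The first claim follows from \eqref{rates}. For the second, on $\Omega_n$ we have $\tilde C_j=0$ for $j\notin\bT$, and $\|\tilde C_j\|\ge\|C^0_j\|-\lambda\ge\|C^0_j\|/2>0$ for $j\in\bT$.
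\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
If the event in the second claim of Theorem~\ref{th3} occurs for each of the $p$ nodes, then $\hat{\mathbb E}=\mathbb E$. A union bound completes the proof.
\end{proof}

\end{document}
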